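\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\ens[1]{\mathcal{#1}}
\newcommand\muinv{\mu_{\mathrm{inv}}}
\newcommand\F{\mathbb F}
\newcommand\eps{\varepsilon}

\title{The price of shift invariance in ensemble computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast summation circuits for the Hough transform compute each intermediate pattern at all $h$ vertical shifts of an image of height $h$. This restriction increases the number of additions at most $h$ times. We show that the factor $h$ is sharp: for every $h$ and $\eps>0$, a sufficiently wide image carries a shift-invariant ensemble, with at most one pixel per column in each pattern, for which the increase is at least $(1-\eps)h$. For ensembles spanned by graphs of everywhere defined functions, a factor $h^{1-\eps}$ occurs for large $h$ at a width polynomial in $h$, and a factor $n^{\delta}$ with an absolute $\delta>0$ occurs on large $n\times n$ images. The ensembles come from a probabilistic construction and do not consist of straight lines.
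\end{abstract}

\section{Introduction}

The Hough transform sums an image along digital straight lines. In its cyclic form it is a case of the following task. An image has $w$ columns and $h$ rows numbered modulo $h$. Given base functions $f_e$ on the set of columns, one has to find the sums
\begin{equation}\label{task}
\sum_x I\bigl(x,\,f_e(x)+s\bigr)
\end{equation}
of the pixel values $I$ for all $e$ and all shifts $s$. Khanipov~\cite{kh} treats~(\ref{task}) as an ensemble computation problem. The shifted graphs of the $f_e$ form an ensemble $\ens L$, and its complexity $\mu(\ens L)$ is the least number of additions that produce all the sums.

For straight lines on an $n\times n$ image, the partition trees of~\cite{kh} use $O(n^3/\log n)$ additions, a later scheme~\cite{asd} uses $O(n^{8/3})$, and $\Omega(n^2\log n)$ are necessary~\cite{khlow}. With approximate lines one obtains the fast Hough transform~\cite{gotz,brady} and its more accurate versions~\cite{sp}. All these circuits are {\slshape shift-invariant}: whenever they compute a partial sum, they compute it at every shift. As the task itself does not distinguish between shifts, this looks harmless. We ask whether it is. If $\muinv(\ens L)$ denotes the least size of a shift-invariant circuit, how large can $\muinv(\ens L)/\mu(\ens L)$ be?

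The ratio is at most $h$, since one can take all shifted copies of an optimal circuit. It equals $1$ when each pattern lies in one row, because additions cannot be shared between disjoint copies of a task~\cite[section 3.1]{find}. The only earlier unbounded gap that we know of is logarithmic. The block method of van Herk~\cite{herk} and Gil and Werman~\cite{gil} processes all windows of length $l$ in a column with about three operations per pixel, while an invariant circuit needs at least $\log_2 l$. That method relies on overlaps between shifts of one pattern, and shifts of a function graph never overlap. Large gaps between symmetric and general arithmetic circuits are known for full permutation groups~\cite{dawar}, whereas our group has only $h$ elements.

We prove that the trivial bound is the true one. For every $h$ the supremum of the ratio over all widths is exactly $h$, even for patterns that are graphs of partially defined functions (theorem~\ref{main}). For everywhere defined functions, which is the setting of~\cite{kh}, we obtain the ratio $\Omega(h/\log h)$ on wide images, $h^{1-\eps}$ at polynomial width, and $n^\delta$ on square images, for all large $h$ and $n$ (corollary~\ref{cor}). On these ensembles every partition tree misses the optimum by at least the same factor.

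The construction starts from a relation that has several partitions into large rectangles, permuted cyclically by a symmetry group. Copies of the relation are connected by an expanding network with random symmetries on its edges. To serve even one shift, a circuit must carry nearly $h$ partitions through the network. But if each edge also moves the pattern vertically by the amount by which it rotates the partitions, then $h$ partitions serve all $h$ shifts together. Several tools are standard: covering graphs given by edge labels~\cite{gross}, the spectral estimate for walks in expanders~\cite{hlw}, and the charging of rectangles to gates~\cite{js}. The tensor products of~\cite{find} are the closest earlier way of turning rectangle partitions into circuit bounds.

Section~\ref{s:facts} collects auxiliary facts and section~\ref{s:inv} defines invariant circuits. The relation and the network are built in section~\ref{s:parts}. Section~\ref{s:ens} combines them and proves the theorems, and section~\ref{s:disc} discusses consequences and open questions.

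\section{Notations and auxiliary facts}\label{s:facts}

We write $A\sqcup B$ for a disjoint union, $\F_q$ for the field with $q$ elements, and $\|H\|$ for the spectral norm of a matrix. The symbol $J$ denotes the $n\times n$ matrix with all entries $1/n$, where $n$ is clear from the context.

A nonzero polynomial of degree at most $2$ on $\F_q^n$ has at most $2q^{n-1}$ zeros. By Linnik's theorem~\cite{linnik}, the least prime congruent to $-1$ modulo $n\ge2$ is at most $n^{L_0}$, where $L_0$ is an absolute constant. We also need a special case of the matrix Bernstein inequality~\cite[theorem 1.6]{tropp}.

\begin{proposition}\label{bern}
If $Z_1,\dots,Z_r$ are independent random $n\times n$ matrices with zero mean and $\|Z_j\|\le1$, then for $0<\lambda\le1$
$$\Pr\Bigl(\Bigl\|\sum_j Z_j\Bigr\|\ge\lambda r\Bigr)\le 2n\exp(-\lambda^2r/3).$$
\end{proposition}

The next statement bounds the norm of an arbitrary part of an expander.

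\begin{proposition}\label{sparse}
Let $H$ be a doubly stochastic $n\times n$ matrix with $\|H-J\|\le\lambda$, where $0<\lambda\le1$. If $0\le H'\le H$ entrywise and the entries of $H'$ sum to $\rho n$, then
$$\|H'\|\le\min\bigl(1,\ \sqrt\rho+5\lambda^{1/4}\bigr).$$
\end{proposition}
\begin{proof}
Clearly $\|H'\|\le\|H\|=1$. Take inner products and norms with respect to the uniform probability measure. For nonnegative vectors,
\begin{equation}\label{mix}
(\varphi,H\psi)\le\|\varphi\|_1\|\psi\|_1+\lambda\|\varphi\|_2\|\psi\|_2.
\end{equation}
It suffices to bound $(\varphi,H'\psi)$ for $\varphi,\psi\ge0$ with $\|\varphi\|_2=\|\psi\|_2=1$. Write $\varphi=\varphi_0+\varphi_1$, where $\varphi_1$ keeps the entries exceeding $\lambda^{-1/4}$, and split $\psi$ in the same way. Then
$$(\varphi,H'\psi)\le(\varphi_0,H'\psi_0)+(\varphi_1,H\psi)+(\varphi,H\psi_1).$$
Since $\|\varphi_1\|_1,\|\psi_1\|_1\le\lambda^{1/4}$, each of the last two terms is at most $2\lambda^{1/4}$ by~(\ref{mix}). By the Cauchy--Schwarz inequality and~(\ref{mix}) applied to the entrywise squares, the first term is at most
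$$\sqrt{\rho\,(\varphi_0^2,H\psi_0^2)}\le\sqrt{\rho\,(1+\lambda^{1/2})}\le\sqrt\rho+\lambda^{1/4}.$$
\end{proof}

\section{Shift-invariant computation}\label{s:inv}

\subsection{Circuits, shifts and spans}

We use the terminology of~\cite{kh}. An {\slshape ensemble} is a family of nonempty subsets, called {\slshape patterns}, of a finite domain. A {\slshape circuit} is an acyclic directed graph whose input nodes carry the singletons. Every other node is a {\slshape gate}: it receives edges from a first and a second child with disjoint patterns and carries their union. The circuit computes $\ens A$ if every pattern of $\ens A$ is carried by a node. The least number of gates in such a circuit is $\mu(\ens A)$.

An {\slshape image} is a set $X\times Y$ with $|X|=w$ and $Y=\mathbb Z/h\mathbb Z$. Its projection to $X$ is denoted by $\pi$. The {\slshape shift} of a pattern $A$ is $A+s=\{(x,y+s)\mid(x,y)\in A\}$. The {\slshape span} of a family of patterns consists of all their shifts, and a family is {\slshape invariant} if it equals its span. A {\slshape partial graph} is a pattern with at most one pixel in each column. It has exactly $h$ distinct shifts.

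\begin{definition}
A circuit on an image is invariant if the family of its gate patterns is invariant. For an invariant ensemble $\ens L$, the least number of gates in an invariant circuit computing $\ens L$ is $\muinv(\ens L)$.
\end{definition}

The $h$ shifted copies of any circuit together form an invariant circuit. Hence
\begin{equation}\label{trivial}
\mu(\ens L)\le\muinv(\ens L)\le h\,\mu(\ens L).
\end{equation}

\begin{remark}\label{trees}
If $\ens L$ is spanned by graphs of functions $X\to Y$, then every partition tree for $\ens L$, with the spans of the individual graphs as leaves, has weight at least $\muinv(\ens L)$. Indeed, by the weight formula of~\cite[section 3.4]{kh}, the weight does not grow when each node other than the root is replaced by the coarsest common refinement of the leaves below it. All nodes are then invariant partitions into partial graphs, and the shifts of a pattern can be assembled in the same way.
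\end{remark}

\subsection{Reduction to the projection}

Call a family $\ens G$ {\slshape closed} if each of its members with more than one element is a disjoint union of two nonempty sets, each a singleton or a member of $\ens G$. Arranging the members by size gives a circuit for $\ens G$ with at most $|\ens G|$ gates.

\begin{proposition}\label{proj}
If $\ens L$ is an invariant ensemble of partial graphs, then $\muinv(\ens L)\ge h\,\mu(\pi(\ens L))$.
\end{proposition}
\begin{proof}
Given an invariant circuit for $\ens L$, let $\ens G$ consist of the gate patterns contained in some pattern of $\ens L$. This family is closed and invariant, and its members are partial graphs. The map $\pi$ is injective on each member and sends the $h$ shifts of a member to one set. So $\pi(\ens G)$ is a closed family of at most $|\ens G|/h$ sets. It contains every pattern of $\pi(\ens L)$ that is not a singleton.
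\end{proof}

\section{Flats and networks}\label{s:parts}

Fix integers $\kappa,d\ge2$. Let $q$ be the least prime congruent to $-1$ modulo $100\kappa d$, and put
\begin{equation}\label{params}
m=\frac{q-1}2,\qquad r=q^{18},\qquad N=q^{80d},\qquad C=dNrq^5.
\end{equation}

\subsection{A relation with many rectangle partitions}

For $z\in\F_{q^2}$ write $\bar z=z^q$. We regard $\F_{q^2}^2$ as a four-dimensional space over $\F_q$ with the nondegenerate quadratic form $Q_0(z_1,z_2)=z_1\bar z_1-z_2\bar z_2$. A {\slshape type} is a two-dimensional subspace on which $Q_0$ vanishes. There are exactly $2(q+1)$ types:
$$K^+_\theta=\{z_2=\theta z_1\},\qquad K^-_\theta=\{z_2=\theta\bar z_1\},\qquad \theta\bar\theta=1.$$
To see this, note that a type has no nonzero vector with $z_1=0$, so it is given by an equation $z_2=\theta z_1+\theta'\bar z_1$. The identity $z_2\bar z_2=z_1\bar z_1$ has degree at most $2q<q^2$ in $z_1$. Comparing its coefficients gives $\theta\bar\theta'=0$ and $\theta\bar\theta+\theta'\bar\theta'=1$.

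On the six-dimensional space $V=\F_q\times\F_{q^2}^2\times\F_q$ take the nondegenerate form
$$Q(a,z,b)=Q_0(z)-ab.$$
We write $\langle v,v'\rangle=Q(v+v')-Q(v)-Q(v')$, and use the same brackets for $Q_0$. Let $P$ be the set of points with $a\in\{1,\dots,m\}$ and $R$ the set of points with $a\in\{m+1,\dots,2m\}$. Our relation is
$$M=\{(p,u)\in P\times R\mid Q(p-u)=0\}.$$
Points of $P$ and $R$ differ in the coordinate $a$. Therefore, for any $p\in P$ and $u\in R$,
\begin{equation}\label{oneb}
(p,\ u+(0,0,b))\in M\quad\text{for exactly one } b\in\F_q.
\end{equation}
In particular, $|M|=|P||R|/q=m^2q^9$.

A {\slshape flat} is a coset of a three-dimensional subspace $T\subset V$ on which $Q$ vanishes identically and the coordinate $a$ does not. A flat $F$ gives the rectangle $(F\cap P)\times(F\cap R)\subseteq M$ of size $m^2q^4=q^{-5}|M|$.

Such a subspace $T$ contains a vector with $a=1$, necessarily of the form $(1,\xi,Q_0(\xi))$. Every $(0,z,b)\in T$ is orthogonal to it, so $b=\langle\xi,z\rangle$. Thus
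\begin{equation}\label{TK}
T=T(K,\xi)=\F_q\cdot(1,\xi,Q_0(\xi))+\{(0,z,\langle\xi,z\rangle)\mid z\in K\},
\end{equation}
where $K=\{z\mid(0,z,b)\in T\text{ for some }b\}$ is a type. We call it the type of the flat. Conversely, $Q$ vanishes on $T(K,\xi)$ for every type $K$ and every $\xi$.

\begin{proposition}\label{part}
For each type $K$, every pair of $M$ lies in exactly one flat of type $K$. There are $q^5$ flats of each type.
\end{proposition}
\begin{proof}
For $(p,u)\in M$, the vector $p-u$ is a nonzero multiple of a unique vector $(1,\xi,Q_0(\xi))$. By~(\ref{TK}), the only suitable flat is $p+T(K,\xi)$. The count follows because each flat covers a $q^{-5}$ fraction of $M$.
\end{proof}

All large rectangles of $M$ come from flats.

\begin{lemma}\label{rect}
If $A\times B\subseteq M$ and $|A||B|>2q^5$, then $A$ and $B$ have the same affine hull, and it is a flat. Consequently, every rectangle in $M$ has size at most $q^{-5}|M|$.
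\end{lemma}
\begin{proof}
Let $T$ and $T'$ be the direction spaces of the two hulls. For $p,p'\in A$ and $u,u'\in B$,
$$\langle p-p',u-u'\rangle=Q(p-u')+Q(p'-u)-Q(p-u)-Q(p'-u')=0.$$
So $T\perp T'$ and $\dim T+\dim T'\le6$. It follows that $|A|>2q^{5-\dim T'}\ge2q^{\dim T-1}$. The polynomial $Q(p-u+v)=\langle p-u,v\rangle+Q(v)$ in $v\in T$ has at least $|A|$ zeros and is therefore zero. Hence $p-u\perp T$ and $Q$ vanishes on $T$. Likewise $Q$ vanishes on $T'$.

Both dimensions are thus at most $3$, and both equal $3$ since $|A||B|>q^5$. We get $T'=T^\perp=T$ and $p-u\in T$. As $p-u$ has a nonzero coordinate $a$, the common hull $p+T$ is a flat. The last claim follows since $2q^5\le m^2q^4$.
\end{proof}

\subsection{Symmetries}

Since $\kappa$ divides $q+1$, there is $\zeta\in\F_{q^2}$ of order $\kappa$ with $\zeta\bar\zeta=1$. Let $\Gamma$ be the group of affine maps of $V$ generated by the translations by vectors $(0,z,b)$, the rotation $(a,z_1,z_2,b)\mapsto(a,z_1,\zeta z_2,b)$, and the maps
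$$\Phi_\xi(a,z,b)=\bigl(a,\ z+a\xi,\ b+\langle\xi,z\rangle+aQ_0(\xi)\bigr).$$
The generators preserve the coordinate $a$, and their linear parts preserve $Q$. So $\Gamma$ preserves $P$, $R$ and $M$, and permutes the flats.

\begin{proposition}\label{group}
For every $\gamma\in\Gamma$ there is an integer $\chi(\gamma)\in[0,\kappa)$ such that $\gamma$ sends flats of type $K^\pm_\theta$ to flats of type $K^\pm_{\zeta^{\chi(\gamma)}\theta}$. The flats form $2(q+1)/\kappa$ orbits under $\Gamma$, each of size $\kappa q^5$.
\end{proposition}
\begin{proof}
Translations and the maps $\Phi_\xi$ keep the type, and the rotation multiplies $\theta$ by $\zeta$. Further, $\Phi_\xi T(K,0)=T(K,\xi)$, and every flat contains a point with $a=0$. Hence all flats of one type lie in one orbit, and an orbit consists of the flats of exactly $\kappa$ types.
\end{proof}

\subsection{The network}

A {\slshape network} has disjoint layers $W_0,\dots,W_d$ of $N$ vertices each. The edges from $W_{i-1}$ to $W_i$ form $r$ perfect matchings, and each edge $\omega$ has a label $\gamma_\omega\in\Gamma$. A {\slshape route} is a directed path from $W_0$ to $W_d$. There are $Nr^d$ routes. An edge is {\slshape bad} if it lies on an undirected cycle of length at most $4d$, where two parallel edges count as a cycle.

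For an edge $\omega$ from $v$ to $v'$ and a flat $F$, the {\slshape lifted edge} $(\omega,F)$ goes from $(v,F)$ to $(v',\gamma_\omega F)$. For an orbit $O$ of flats, let $H_{i,O}$ be the matrix that counts lifted edges from $W_{i-1}\times O$ to $W_i\times O$, divided by $r$. It is doubly stochastic.

\begin{lemma}\label{net}
There is a network with at most $N$ bad edges and with $\|H_{i,O}-J\|\le q^{-8}$ for all $i$ and $O$.
\end{lemma}
\begin{proof}
Choose the $dr$ matchings uniformly at random, and give all edges of each matching one uniformly random label, all choices being independent. Then $H_{i,O}$ is the average of $r$ independent permutation matrices $\Pi$ with mean $J$, and $\|\Pi-J\|\le1$. By proposition~\ref{bern}, the norm condition fails with probability at most
$$2dN\cdot2(q+1)q^5\cdot e^{-q^2/3}\le q^{80d+8}e^{-q^2/3}\le q^qe^{-q^2/3}<\tfrac12.$$

A walk of length $l\le4d$ is specified by a starting vertex and one of at most $(2r)^l$ sequences of directions and matchings. Reveal its first $l-1$ edges. To complete a cycle, the last step must use a new edge and return to the start, which has probability at most $1/(N-l)\le2/N$. So the expected number of bad edges is at most
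$$\sum_{l\le4d}2l(d+1)(2r)^l\le16d(d+1)(2r)^{4d}\le q^{76d+2}\le N/2.$$
By Markov's inequality, there are more than $N$ bad edges with probability at most $\frac12$.
\end{proof}

Fix such a network and call a path {\slshape good} if it has no bad edges. Each edge lies on a $1/(Nr)$ fraction of the routes, so at most a $1/r$ fraction of the routes are not good. The definition of a bad edge also gives the following.

\begin{proposition}\label{uniq}
Two vertices are joined by at most one good undirected simple path of length at most $2d$. In particular, two good routes with the same last vertex coincide from their first common vertex on.
\end{proposition}

\section{The twisted ensemble}\label{s:ens}

\subsection{Definition}

For a directed path $\tau=(\omega_1,\dots,\omega_i)$, possibly empty, put
$$\gamma_\tau=\gamma_{\omega_i}\cdots\gamma_{\omega_1},\qquad c_\tau=\chi(\gamma_{\omega_1})+\dots+\chi(\gamma_{\omega_i})\in[0,d\kappa).$$
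Take an image of height $h$ with the column set $X=W_0\times P$. For $e=(\beta,u)\in W_d\times R$ define
$$L_e=\bigl\{\bigl((\alpha,p),\,c_\tau\bigr)\bigm|\tau\text{ is a good route from $\alpha$ to $\beta$, and }(\gamma_\tau p,u)\in M\bigr\},$$
with row numbers taken modulo $h$. By proposition~\ref{uniq}, $L_e$ has at most one pixel in each column. Put $B_e=\pi(L_e)$.

\begin{definition}
The twisted ensemble $\ens L$ is the span of the nonempty sets $L_e$. Its projection $\ens B=\pi(\ens L)$ consists of the nonempty sets $B_e$.
\end{definition}

\subsection{Building the circuit}

\begin{proposition}\label{upper}
For every $h$ we have $\mu(\ens L)\le(h+d\kappa)(1+1/q)\,C$. If $\kappa$ divides $h$, then $\mu(\ens L)\le h(1+1/q)\,C$.
\end{proposition}
\begin{proof}
For a vertex $v$, a flat $F$ and an integer $s$, let $S(v,F,s)$ be the set of pixels $((\alpha,p),\,s+c_\tau)$ such that $\tau$ is a good directed path from $\alpha\in W_0$ to $v$ and $\gamma_\tau p\in F$. For $v\in W_0$ this set has $mq^2$ pixels. For other vertices,
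\begin{equation}\label{rec}
S(v,F,s)=\bigsqcup_{\text{good }\omega\colon v'\to v}S\bigl(v',\ \gamma_\omega^{-1}F,\ s+\chi(\gamma_\omega)\bigr),
\end{equation}
where the union is disjoint by proposition~\ref{uniq}. By proposition~\ref{part}, for {\slshape any} type $K$,
\begin{equation}\label{out}
L_{(\beta,u)}+s=\bigsqcup_{F\ni u,\ F\text{ of type }K}S(\beta,F,s).
\end{equation}

We break the symmetry by letting the type depend on the shift. Call $(F,s)$ {\slshape admissible} if $F$ has type $K^+_{\zeta^{-s}}$, and use this type in~(\ref{out}). By proposition~\ref{group}, if the pair on the left of~(\ref{rec}) is admissible, then so are all pairs on the right. Hence only admissible pairs are needed, and there are $q^5$ of them for each $s$.

For one value of $s$, layer $W_0$ and formula~(\ref{out}) take at most $Nq^5\cdot mq^2$ gates each, and formula~(\ref{rec}) takes at most $dNq^5r=C$ gates. Empty terms are skipped. The total is at most $(1+1/q)C$. The outputs with $0\le s<h$ only require values $0\le s<h+d\kappa$. If $\kappa$ divides $h$, then admissibility depends only on $s$ modulo $h$, and $h$ values suffice.
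\end{proof}

\subsection{Complexity of the projection}

The circuit just built spends about $C$ gates per shift. We now show that, for large $d$, a single shift taken alone needs almost $\kappa C$ gates.

\begin{lemma}\label{lower}
$\mu(\ens B)\ge(4\kappa)^{-2/d}\,\kappa C.$
\end{lemma}
\begin{proof}
Take a circuit for $\ens B$ with $t$ gates. We may assume $t\le\kappa C$. Fix an output node for each $e$ with $B_e\ne\varnothing$, and delete the gates from which no output is reachable. For a node $g$, let $X_g$ be its pattern and let $E_g$ be the set of $e$ whose output is reachable from $g$. Thus $X_g\subseteq B_e$ for $e\in E_g$. Each gate will mark at most one lifted edge, and we will bound the number of marked edges from below.

\smallskip
{\slshape Step 1: marking.} For a node $g$ and a network vertex $v$, put
\begin{align*}
P(g,v)&=\{\gamma_\tau p\mid(\alpha,p)\in X_g,\ \tau\text{ is a good directed path from $\alpha$ to }v\},\\
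R(g,v)&=\{\gamma_{\tau'}^{-1}u\mid(\beta,u)\in E_g,\ \tau'\text{ is a good directed path from $v$ to }\beta\}.
\end{align*}
Here $\tau$ followed by $\tau'$ is the unique good route from $\alpha$ to $\beta$, and $(\alpha,p)\in B_{(\beta,u)}$. Hence
$$P(g,v)\times R(g,v)\subseteq M.$$

Give each node a {\slshape leader} in $W_0$. The input $(\alpha,p)$ has leader $\alpha$, and a gate inherits the leader of its first child. For $(\beta,u)\in E_g$ there is a good route from the leader of $g$ to $\beta$.

Suppose that the children of a gate $g$ have different leaders, and take any $(\beta,u)\in E_g$. Follow the good routes from the two leaders to $\beta$ up to their first common vertex. Together these pieces form a simple path of length at most $2d$ between the leaders, so by proposition~\ref{uniq} they do not depend on $\beta$. The piece starting at the leader of the second child is the {\slshape stem} of $g$.

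Let $\omega$ be the last edge of the stem, and let $v$ be the vertex at which $\omega$ starts. If $|P(g,v)||R(g,v)|>2q^5$, then both sets have a flat $F$ as their affine hull by lemma~\ref{rect}. In this case $g$ {\slshape marks} the lifted edge $(\omega,F)$. Other gates mark nothing.

\smallskip
{\slshape Step 2: many lifted routes are marked.} Choose a uniformly random route $\tau=(\omega_1,\dots,\omega_d)$ with vertices $v_0,\dots,v_d$, and independently a uniformly random pair $(p_0,u_0)\in M$. Put $p_i=\gamma_{\omega_i}p_{i-1}$ and $u_i=\gamma_{\omega_i}u_{i-1}$. Each pair $(p_i,u_i)$ is uniform on $M$ and independent of $\tau$. We exclude four events.

(a) The route $\tau$ is not good. This has probability at most $1/r$.

Outside (a) we have $(v_0,p_0)\in B_e$ for $e=(v_d,u_d)$. Fix a path in the circuit from the input $(v_0,p_0)$ to the output for $e$. Every node $g$ on it satisfies
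\begin{equation}\label{inrect}
(p_i,u_i)\in P(g,v_i)\times R(g,v_i),\qquad 0\le i\le d.
\end{equation}
Let $\tau_g$ be the good route from the leader of $g$ to $v_d$. At the input, $\tau_g=\tau$. By proposition~\ref{uniq}, if $\tau_g$ contains $\omega_i$, then it contains $\omega_{i+1},\dots,\omega_d$.

(b) The route $\tau_g$ of the output node contains $\omega_d$. That route is determined by $e$, and given $e$ the edge $\omega_d$ is uniform among $r$ edges. So the probability is at most $1/r$.

Outside (a) and (b), for each $i$ there is a first node $g_i$ on the circuit path whose route avoids $\omega_i$. The preceding node has a route through $\omega_i$, and hence a different leader. It is therefore the second child of $g_i$, and $g_i$ has a stem. This stem contains $\omega_i$, since otherwise the two routes would have merged before $\omega_i$. So the stem either ends with $\omega_i$ or contains both $\omega_i$ and $\omega_{i+1}$.

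(c) For some $i$, the stem of $g_i$ contains $\omega_i$ and $\omega_{i+1}$. Fix $i$ and a gate $g$ in the role of $g_i$. Then $\tau$ must pass through two prescribed consecutive edges, which has probability $1/(Nr^2)$. By~(\ref{inrect}), the pair $(p_i,u_i)$ must lie in a prescribed rectangle, which has probability at most $q^{-5}$ by lemma~\ref{rect}. Summing over $g$ and $i$ gives at most $td/(Nr^2q^5)\le\kappa d^2/r$.

(d) For some $i$, the stem of $g_i$ ends with $\omega_i$, but $g_i$ marks nothing. Fix a gate $g$ in this role; its stem determines $i$. Then $\tau$ must pass through a prescribed edge, and $(p_{i-1},u_{i-1})$ must lie in a prescribed rectangle of size at most $2q^5\le9q^{-6}|M|$. Summing over $g$ gives at most $9t/(Nrq^6)\le9\kappa d/q$.

The four probabilities sum to less than $\frac12$. Outside these events, each $g_i$ marks a lifted edge $(\omega_i,F_{i-1})$, where $F_{i-1}$ is the affine hull of $P(g_i,v_{i-1})$. A route $\tau_g$ that avoids $\omega_{i+1}$ also avoids $\omega_i$, so $g_i$ comes no later than $g_{i+1}$. Thus $X_{g_i}\subseteq X_{g_{i+1}}$, and
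$$\gamma_{\omega_i}P(g_i,v_{i-1})\subseteq P(g_{i+1},v_i),\qquad 1\le i<d.$$
Both sides have three-dimensional hulls, so $\gamma_{\omega_i}F_{i-1}=F_i$. The $d$ marked edges therefore form a path, namely the lift of $\tau$ starting at $(v_0,F_0)$. Moreover, $p_0,u_0\in F_0$ by~(\ref{inrect}).

A fixed lifted route arises in this way with probability at most $1/(Nr^dq^5)$. Hence at least $\frac12Nr^dq^5$ lifted routes consist entirely of marked edges.

\smallskip
{\slshape Step 3: counting marked edges.} Let $H'_{i,O}$ be the part of $H_{i,O}$ contributed by marked edges. Let $\rho_{i,O}$ be their fraction among the $Nr\kappa q^5$ lifted edges of that level and orbit. The number of fully marked lifted routes in the orbit $O$ is
$$r^d\,\mathbf 1^{\mathsf T}H'_{1,O}\cdots H'_{d,O}\mathbf 1\le r^dN\kappa q^5\prod_i\|H'_{i,O}\|.$$
By step 2, lemma~\ref{net} and proposition~\ref{sparse},
$$\frac1{2\kappa}\le\sum_O\prod_{i=1}^d\min\bigl(1,\sqrt{\rho_{i,O}}+5q^{-2}\bigr)\le\sum_O\prod_{i=1}^d\sqrt{\rho_{i,O}}+\frac{2(q+1)}\kappa\cdot\frac{5d}{q^2}.$$
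The second inequality comes from replacing the factors one at a time. The last term is at most $1/(4\kappa)$ by the choice of $q$. Put $\rho_O=\frac1d\sum_i\rho_{i,O}$. The inequality of arithmetic and geometric means and $d\ge2$ give
$$\frac1{4\kappa}\le\sum_O\rho_O^{d/2}\le\Bigl(\sum_O\rho_O\Bigr)^{d/2}.$$
The number of marked edges is $\kappa C\sum_O\rho_O$ and does not exceed $t$. The lemma follows.
\end{proof}

\subsection{The complexity gap}

\begin{theorem}\label{main}
For every $h\ge2$ and $\eps>0$ there are a width $w$ and an invariant ensemble $\ens L$ of partial graphs on the $w\times h$ image such that
$$\muinv(\ens L)\ \ge\ h\,\mu(\pi(\ens L))\ \ge\ (1-\eps)\,h\,\mu(\ens L)$$
and $\mu(\ens L)>0$. Hence, for a fixed height $h$, the supremum of $\muinv/\mu$ over invariant ensembles of all widths equals $h$.
\end{theorem}
\begin{proof}
Take the twisted ensemble with $\kappa=h$. The first inequality is proposition~\ref{proj}. By lemma~\ref{lower} and proposition~\ref{upper},
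$$\frac{\mu(\ens B)}{\mu(\ens L)}\ge\frac{(4h)^{-2/d}}{1+1/q}.$$
Since $q>d$, the right side tends to $1$ as $d\to\infty$. The matching upper bound is~(\ref{trivial}).
\end{proof}

To obtain everywhere defined functions we must fill the empty columns of each pattern. The added pixels have to be cheap to sum, and they must not help an invariant circuit much.

\begin{theorem}\label{total}
There is an absolute constant $L\ge1$ with the following property. Let $\kappa,d\ge2$ be integers, $h\ge4d\kappa$ and $w\ge(d\kappa)^{Ld}$. Then on the $w\times h$ image there are at most $w$ everywhere defined functions whose graphs span an ensemble $\ens L^*$ with
$$\muinv(\ens L^*)\ \ge\ \tfrac1{10}\,(4\kappa)^{-2/d}\,\kappa\,\mu(\ens L^*).$$
\end{theorem}
\begin{proof}
By Linnik's theorem and~(\ref{params}), we can choose $L$ so that $w\ge N^2|P|$. Put $D=d\kappa$ and $k=\lfloor w/(N|P|)\rfloor\ge N$. Name $kN|P|$ of the columns by the triples $(j,\alpha,p)\in\{1,\dots,k\}\times W_0\times P$. Fewer than $N|P|$ spare columns remain.

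For $(j,\beta,u)\in\{1,\dots,k\}\times W_d\times R$ define a function $f_{j,\beta,u}$ as follows. If there is a good route $\tau$ from $\alpha$ to $\beta$, put
$$f_{j,\beta,u}(j,\alpha,p)=\begin{cases}c_\tau,&(\gamma_\tau p,u)\in M,\\ 2D+c_\tau,&(\gamma_\tau p,u)\notin M.\end{cases}$$
On all other columns the value is $2D$. These three cases split each shifted graph into a first, a second and a third part. The number of functions is $kN|R|\le w$.

\smallskip
{\slshape Upper bound.} The first parts form $k$ copies of the twisted ensemble. By proposition~\ref{upper} they take at most $2khC$ gates.

By~(\ref{oneb}), the second part for $(j,\beta,u)$ at shift $s$ is the disjoint union over $b\ne0$ of the first parts for $(j,\beta,u+(0,0,b))$ at shift $s+2D$. All second parts take at most $khN|R|q\le khC$ further gates.

A third part lies in one row. In each row we compute:
\begin{enumerate}
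\item the blocks $\{(j,\alpha,p)\mid p\in P\}$ and the set of spare columns, with at most $2kN|P|$ gates;
\item for each $(j,\beta)$, the union $Z_{j,\beta}$ of the blocks $(j,\alpha)$ having a good route from $\alpha$ to $\beta$, by summing along the good edges with at most $kdNr$ gates;
\item all unions $\bigsqcup_{j'\ne j}Z_{j',\beta}$, from prefixes and suffixes in $j'$, with at most $3kN$ gates;
\item for each $\beta$, the union of all blocks $(j',\alpha)$ having no good route from $\alpha$ to $\beta$, by summing first over $j'$, with at most $kN+N^2\le2kN$ gates.
\end{enumerate}
This is at most $kC$ gates per row. A third part is the disjoint union of the spare columns, one set from item 3 and one set from item 4. Four more gates complete each pattern, which adds at most $khC$ gates in total. Thus $\mu(\ens L^*)\le5khC$.

\smallskip
{\slshape Lower bound.} Call two pixels {\slshape close} if the cyclic distance between their rows is less than $D$. In a pattern of $\ens L^*$ with shift $s$, the first part lies in the rows $s+[0,D)$ and the rest lies in the rows $s+[2D,3D)$. Since $h\ge4D$, closeness is an equivalence relation with at most two classes on such a pattern and on each of its subsets. A nonempty first part is one of the classes of its pattern.

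Take an invariant circuit for $\ens L^*$ and define $\ens G$ as in proposition~\ref{proj}. Shifts preserve closeness, so the classes of the members of $\ens G$ have at most $2|\ens G|/h$ distinct projections. If $G=G_1\sqcup G_2$, then a class of $G$ is a class of $G_1$, a class of $G_2$, or a disjoint union of one class of each. By induction on $|G|$, the projections of the classes form a closed family.

This family contains $k$ copies of $\ens B$ on disjoint sets of columns. No gate can feed outputs of two different copies, so $2|\ens G|/h\ge k\mu(\ens B)$. Lemma~\ref{lower} now gives $\muinv(\ens L^*)\ge\frac12kh(4\kappa)^{-2/d}\kappa C$, and the theorem follows.
\end{proof}

\begin{corollary}\label{cor}
Among ensembles spanned by graphs of at most $w$ everywhere defined functions on a $w\times h$ image, the ratio $\muinv/\mu$ can be at least
\begin{enumerate}
\item $h^{1-\eps}$, for each fixed $\eps>0$, all large $h$ and all $w\ge h^{A}$, where $A$ depends only on $\eps$;
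\item $\Omega(h/\log h)$, for all large $h$ and all $w\ge h^{L\lceil\log_2h\rceil}$;
\item $n^\delta$, for $w=h=n$ and all large $n$, where $\delta>0$ is an absolute constant.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first two claims take $\kappa=\lfloor h/(4d)\rfloor$, with a fixed $d>\max(2,2/\eps)$ and with $d=\lceil\log_2h\rceil$ respectively. For the third take $d=3$ and $\kappa=\lfloor n^{1/(3L)}/3\rfloor$.
\end{proof}

\section{Discussion}\label{s:disc}

Theorem~\ref{main} can be read as a statement about computing many copies of a task at once. If the patterns of $\ens B$ are placed horizontally in each of $h$ rows, the cost is exactly $h\mu(\ens B)$. After their pixels are moved vertically by suitable amounts, the same number of sums, of the same lengths and on the same image, costs barely more than $\mu(\ens B)$. The direct sum property of addition circuits thus fails by the largest possible factor for cyclic covers.

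By remark~\ref{trees}, the ratios of corollary~\ref{cor} are also lower bounds on the loss of every partition tree built on the spans of the base functions. Neither the greedy nor the fixed merging order of~\cite{kh}, nor any other order, avoids this loss. To approach the optimum on these ensembles, a method has to decompose the same pattern differently at different shifts.

The widths in our construction are very large and the exponent $\delta$ is tiny, so the results give no practical speedup. The largest possible ratio on $n\times n$ images remains open. So does the sharp factor for everywhere defined functions at unrestricted width, which lies between $\Omega(h/\log h)$ and $h$. We also do not know whether breaking the symmetry helps for digital straight lines themselves.

\begin{thebibliography}{99}
\bibitem{kh} T.~M.~Khanipov. Ensemble computation approach to the Hough transform. arXiv:1802.06619, 2018.
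\bibitem{asd} D.~Nikolaev, E.~Ershov, A.~Kroshnin, E.~Limonova, A.~Mukovozov, I.~Faradzhev. On a fast Hough/Radon transform as a compact summation scheme over digital straight line segments. Mathematics 11(15), 2023.
\bibitem{khlow} T.~M.~Khanipov. Computational complexity lower bounds of certain discrete Radon transform approximations. arXiv:1801.01054, 2018.
\bibitem{gotz} W.~G\"otz, H.~Druckm\"uller. A fast digital Radon transform -- an efficient means for evaluating the Hough transform. Pattern Recognition 29(4), 711--718, 1996.
\bibitem{brady} M.~Brady. A fast discrete approximation algorithm for the Radon transform. SIAM Journal on Computing 27(1), 107--119, 1998.
\bibitem{sp} D.~Kazimirov, D.~Nikolaev. A high-accuracy fast Hough transform with linear-log-cubed computational complexity for arbitrary-shaped images. arXiv:2509.00231, 2025.
\bibitem{find} M.~Find, M.~G\"o\"os, M.~J\"arvisalo, P.~Kaski, M.~Koivisto, J.~H.~Korhonen. Separating OR, SUM, and XOR circuits. arXiv:1304.0513, 2013.
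\bibitem{herk} M.~van Herk. A fast algorithm for local minimum and maximum filters on rectangular and octagonal kernels. Pattern Recognition Letters 13(7), 517--521, 1992.
\bibitem{gil} J.~Gil, M.~Werman. Computing 2-D min, median, and max filters. IEEE Transactions on Pattern Analysis and Machine Intelligence 15(5), 504--507, 1993.
\bibitem{dawar} A.~Dawar, G.~Wilsenach. Symmetric arithmetic circuits. arXiv:2002.06451, 2020.
\bibitem{gross} J.~L.~Gross, T.~W.~Tucker. Generating all graph coverings by permutation voltage assignments. Discrete Mathematics 18, 273--283, 1977.
\bibitem{hlw} S.~Hoory, N.~Linial, A.~Wigderson. Expander graphs and their applications. Bulletin of the AMS 43, 439--561, 2006.
\bibitem{js} S.~Jukna, I.~Sergeev. Complexity of linear Boolean operators. Foundations and Trends in Theoretical Computer Science 9(1), 1--123, 2013.
\bibitem{linnik} Yu.~V.~Linnik. On the least prime in an arithmetic progression, I, II. Matematicheskii Sbornik 15(57), 139--178 and 347--368, 1944.
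\bibitem{tropp} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics 12, 389--434, 2012. arXiv:1004.4389.
\end{thebibliography}

\end{document}
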